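\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\g}{\mathfrak g}
\newcommand{\sT}{\mathsf T}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\Ed}{E_{\mathrm{disc}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eqdef}{\coloneqq}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1.}\hspace{0.25em}}

\title{Depth, Heads, and Queries in Causal Transformers:\\
Sharp Rates for Controlled Differential Equations}
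\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal transformers are universal across context lengths, and the constructions that establish this use a constant query in every head. We ask how accurately such query-free networks solve a differential equation driven by an $\alpha$-H\"older control, and what they lose by ignoring the query. With $L$ attention blocks of $H$ heads, we approximate every smooth controlled ODE, uniformly over all context lengths, with error $O(H^{-\gamma_L})$, where
\[
\gamma_L=1+2^L(L-1+L\alpha).
\]
This exponent is optimal for every $L$ and $\alpha$, already for rotations in three dimensions. The lower bound allows arbitrary weights, precision, residual width, and pointwise networks, and it also covers linear attention. Queries remove the obstruction on continuous paths, where two scalar heads in two blocks approximate every continuous real-valued causal operator. They do not remove it across finite resolutions. For a matrix ODE, unrestricted softmax transformers of depth $L$ reach every accuracy with a bounded number of heads if and only if the Lie algebra of the equation has derived length at most $L$.
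\end{abstract}

\section{Introduction}

One attention block suffices for causal universality, so the benefit of further blocks can only be seen when the number of heads is limited. We measure this benefit on controlled differential equations. Their state is finite-dimensional, so the usual memory arguments give no obstruction. The limitation comes instead from the noncommutativity of the dynamics, and we determine its exact order.

\paragraph{Universality across context lengths.}
\citet{FHP} show that one masked transformer approximates any continuously extendable causal family on H\"older sequences, at all lengths and in the continuous-time limit. They give a shallow construction with a growing number of heads and a narrow one with growing depth. In both, every query equals one. Controlled ODEs are their first example of a target, but they give no rate for the general equation. Their quantitative theorem uses one block and $O(\varepsilon^{-(d+1)/\beta})$ heads, under a $\beta$-smoothness condition that they verify for additive dynamics. Our question combines their example with their constant query.

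\paragraph{State tracking and solvable groups.}
Constant-depth transformers simulate solvable automata \citep{Liu}, and standard limitations for non-solvable groups assume $\mathsf{TC}^0\ne\mathsf{NC}^1$ \citep{Liu,Merrill}. For finite groups, the derived length gives the necessary depth of diagonal state-space models at finite precision \citep{Shak} and of continuous triangular stacks \citep{Orbit}. For controlled equations, \citet{Cirone} recover expressivity by chaining diagonal layers. The closest work is \citet{Heo}. They relate exact simulation by smooth cascades to derived length, obtain local error $O(\epsilon^{2^L})$ when the generator has small integral $\epsilon$, and prove an error lower bound for one layer. We obtain matching upper and lower bounds in the width at every depth, on a fixed horizon. We also prove the derived-length criterion for approximation by softmax attention, which has no state of fixed dimension.

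\paragraph{Lower bounds for attention.}
\citet{Yu} prove head-count lower bounds for one layer with bounded weights. \citet{CPW} prove unconditional bounds for multilayer decoders at finite precision. We borrow their idea of making each part of the input much longer than everything after it. Counting messages is impossible with unrestricted real weights, so we use a Borsuk--Ulam theorem for products of spheres \citep{FH,Ramos}. Our hard inputs multiply numbers by commutators, as in \citet{Barrington} and \citet{BC}.

\paragraph{Geometric integration.}
Our upper bound builds on the moment form of the Magnus expansion and on Fer's iteration, which squares a residual with each integration; see \citet{BCOR} for both. Integrating solvable systems by a cascade is also classical \citep{Krener}. We run a discrete Fer iteration on nested time cells and reuse the same heads from one cell to the next. This reuse is responsible for the factor $L$ that multiplies $2^L$ in the exponent.

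\paragraph{Contributions and organization.}
Section~\ref{sec:main} defines the network classes and states the results. The main one, Theorem~\ref{thm:rate}, is the sharp rate $H^{-\gamma_L}$ for query-free transformers. Theorem~\ref{thm:paths} shows that queries make a fixed attention budget universal on paths. Theorem~\ref{thm:derived} identifies the matrix equations for which a fixed budget suffices at all resolutions. Appendix~\ref{app:upper} contains the constructions for ODEs, Appendix~\ref{app:lower} derives both lower bounds from one topological argument, and Appendix~\ref{app:paths} proves Theorem~\ref{thm:paths}.

\section{Controlled dynamics with a fixed attention budget}
\label{sec:main}

We limit the number of attention blocks and heads and leave all other resources free. Fix dimensions $d,d'\ge1$ and an exponent $0<\alpha\le1$.

\subsection{Causal transformers with and without queries}

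We use the architecture of \citet{FHP}. A masked attention block maps hidden states $(u_i)$ to
\begin{equation}\label{eq:att}
u_i+\sum_r W_r\,
\frac{\sum_{j\le i}e^{\langle Q_ru_i,K_ru_j\rangle}V_ru_j}
     {\sum_{j\le i}e^{\langle Q_ru_i,K_ru_j\rangle}}.
\end{equation}
A transformer $T$ is a finite composition of such blocks, pointwise affine maps, and pointwise ReLU networks. It is applied to $(z_i,i/n)_{i=1}^n$, and its parameters do not depend on $n$. Its temporal realization $T_\infty$ acts on $(x(t),t)$, with integrals over $[0,t]$ in place of the sums.

\begin{definition}[Attention budget]
The class $\sT_{L,H}$ consists of the transformers with at most $L$ attention blocks, in each of which the value dimensions of the heads sum to at most $H$. The \emph{query-free} subclass $\sQ_{L,H}$ requires each query $Q_ru_i$ to be independent of the input, the position, and the length.
\end{definition}

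For scalar heads, $H$ is the number of heads per block. Residual widths, key dimensions, pointwise networks, and weights are unrestricted.

\subsection{Controlled ODE targets}

\paragraph{Inputs and targets.}
Let $\Omega$ be the closed unit ball of $\R^d$, and set
\begin{align*}
X_n&\eqdef\{z\in\Omega^n:\norm{z_i-z_j}\le(|i-j|/n)^\alpha\text{ for all }i,j\},\\
X_\infty&\eqdef\{x:[0,1]\to\Omega:\norm{x(t)-x(s)}\le|t-s|^\alpha\text{ for all }s,t\}.
\end{align*}
Let $b:\R^{d'}\times\R^d\to\R^{d'}$ be $C^\infty$, and Lipschitz in its first argument uniformly over controls in $\Omega$. Write $F_\infty(x)$ for the solution of
\begin{equation}\label{eq:ode}
\dot y(t)=b(y(t),x(t)),\qquad y(0)=y_0.
\end{equation}
Let $F_n(z)_i$ be the solution at time $i/n$ when the control equals $z_j$ on each interval $((j-1)/n,j/n]$.

\paragraph{Errors.}
For a class $\sT$ of transformers, define
\[
\Ed(\sT)\eqdef\inf_{T\in\sT}\ \sup_{n\ge1}\ \sup_{z\in X_n}\ \max_{i\le n}\norm{T(z)_i-F_n(z)_i},
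\qquad
E_\infty(\sT)\eqdef\inf_{T\in\sT}\ \sup_{x\in X_\infty}\norm{T_\infty(x)-F_\infty(x)}_\infty .
\]
By Gronwall's inequality, $(F_n)$ is continuously extendable with extension $F_\infty$, in the sense of \citet{FHP}. Their Corollary~B.4 therefore gives
\begin{equation}\label{eq:transfer}
E_\infty(\sT)\le\Ed(\sT).
\end{equation}

\paragraph{Brackets.}
The equation is \emph{driftless} if $b(y,u)=\sum_{k=1}^du_kf_k(y)$. A \emph{$0$-fold bracket} is one of the $f_k$ or any iterated Lie bracket of them. An \emph{$(\ell+1)$-fold bracket} is the Lie bracket of two $\ell$-fold brackets. The \emph{degree} of a bracket is its number of letters, so an $L$-fold bracket has degree at least $2^L$. If $\g$ is the Lie algebra generated by the $f_k$, the $L$-fold brackets span the term $\g^{(L)}$ of its derived series $\g^{(0)}=\g$, $\g^{(\ell+1)}=[\g^{(\ell)},\g^{(\ell)}]$.

\subsection{The sharp rate for query-free transformers}

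\begin{theorem}[Sharp depth--head rate]\label{thm:rate}
Fix $L\ge1$ and put $\gamma_L\eqdef1+2^L(L-1+L\alpha)$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For every equation \eqref{eq:ode}, there are $C$ and $H_0$ such that
\[
\Ed(\sQ_{L,H})\le CH^{-\gamma_L}\qquad(H\ge H_0).
\]
\item If the equation is driftless and an $L$-fold bracket of degree $D$ is nonzero at $y_0$, there is $c>0$ such that
\[
E_\infty(\sQ_{L,H})\ge cH^{\,2^L-1-DL(1+\alpha)}\qquad(H\ge1).
\]
\end{enumerate}
In particular, if (b) holds with $D=2^L$, both errors are of exact order $H^{-\gamma_L}$. The constants depend only on $(b,y_0,\alpha,L)$.
\end{theorem}

\begin{proof}[Sketch of proof]
Divide time into a tree of cells with branching $N\asymp H$ and finest length $\lambda=N^{-L}$. The first block integrates each finest cell with error $\lambda^{2+2\alpha}$. Each later block merges $N$ cells and squares their total error, which gives (a). For (b), we build a tree of inputs in which every node computes an inner product by commutators. A Borsuk--Ulam argument chooses the vectors so that each attention block resolves at most one level of the tree. Two inputs then produce the same output, although their solutions move in opposite directions along the bracket. Appendices~\ref{app:upper} and~\ref{app:lower} give the proofs.
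\end{proof}

The first exponents are $1+2\alpha$, $5+8\alpha$, and $17+24\alpha$. They do not depend on the token or state dimension.

\begin{example}[Matrix equations]\label{ex:matrix}
Consider $\dot Y=Y\sum_kx_k(t)A_k$ with $Y(0)=I$, and identify $\g$ with the Lie algebra generated by the matrices $A_k$. If the $A_k$ span $\g$, then $\g^{(L)}$ is spanned by $L$-fold brackets of degree $2^L$. The error is therefore of exact order $H^{-\gamma_L}$ whenever $\g^{(L)}\ne0$. For $\g=\mathfrak{so}(3)$, the task is to recover an orientation from its angular velocity, and the rate is sharp at every depth.
\end{example}

\begin{remark}[Linear attention and state-space models]
The proof of (b) also works at a single length $n\asymp H^L$. It only uses that each layer forms $O(H)$ prefix sums of continuous, possibly position-dependent features. It thus covers linear attention with state size $H$, and recurrences $s_i=M_is_{i-1}+v_i$ in dimension $H$ with invertible input-independent $M_i$. A selective diagonal recurrence, with $M_i=\operatorname{diag}(e^{a_i})$ and real or complex features $a_i$, is two such layers: first sum the $a_i$, then the rescaled $v_i$. When $D=2^L$, a stack of $L$ selective layers therefore has error at least $c H^{-\gamma_{2L}}$, provided a $2L$-fold bracket of degree $2^{2L}$ is also nonzero at $y_0$. This is the case for rotations.
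\end{remark}

\subsection{What queries add}

\paragraph{Continuous paths.}
A varying query lets different times take different measurements of the same past. On paths, this replaces any number of heads.

\begin{theorem}[Two blocks suffice on paths]\label{thm:paths}
Every continuous causal map $F:X_\infty\to C([0,1];\R^{d'})$ is a uniform limit of temporal transformers with two attention blocks, the first with one scalar head and the second with $d'$ scalar heads. In particular, $E_\infty(\sT_{2,d'})=0$ for every equation \eqref{eq:ode}.
\end{theorem}

\begin{proof}[Sketch of proof]
The first head encodes a quantized history as an integer. Its query shifts the quantization grid with time, in the spirit of the shifted grids of \citet{Kolmogorov}, so the code is correct at most times. The second block averages recent decoded values. Appendix~\ref{app:paths} gives the details.
\end{proof}

\paragraph{All resolutions.}
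At finite length, a part of the input is queried only by the finitely many tokens after it. This restores the algebraic obstruction.

\begin{theorem}[Depth equals derived length]\label{thm:derived}
For a matrix equation as in Example~\ref{ex:matrix}, with arbitrary $A_k$, and for $L\ge1$, the following are equivalent:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\g^{(L)}=0$;
\item $\Ed(\sQ_{L,H})=0$ for $H=\dim\g+1$;
\item $\Ed(\sT_{L,H})=0$ for some $H$.
\end{enumerate}
Moreover, for any driftless equation with an $L$-fold bracket that is nonzero at $y_0$, one has $\Ed(\sT_{L,H})>0$ for every $H$.
\end{theorem}

\begin{proof}[Sketch of proof]
If $\g^{(L)}=0$, each block sums one abelian quotient of the derived series (Appendix~\ref{app:solvable}). Otherwise, we use the tree from Theorem~\ref{thm:rate}(b), making each node large enough to hide from all later queries (Appendix~\ref{app:lower}).
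\end{proof}

For rotations, no fixed depth and head count reach every accuracy at all resolutions, although two blocks do so in the limit. Thus universality of a temporal architecture does not imply universality of the same architecture across context lengths.

\section{Conclusion}

The optimal query-free error for smooth controlled ODEs is of order $H^{-\gamma_L}$. Depth helps in two ways: it refines the time scale that a given number of heads can resolve, and it squares the residual. Queries eliminate this error on paths, but they do not enlarge the class of matrix equations that a bounded number of heads can solve at all resolutions. Our results count blocks and heads. The constructions use large weights, and we give no parameter or precision bounds. The exact all-resolution rate with queries remains open, as does the exact query-free rate when every nonvanishing $L$-fold bracket has degree above $2^L$.

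\appendix

\section{Query-free constructions}
\label{app:upper}

We first reduce the construction of transformers to that of nested prefix sums. We then treat linear equations and pass to general ones through signatures. Write $h\eqdef1/n$ and $t_i\eqdef i/n$. Constants never depend on $n$ or on the input. All trajectories of \eqref{eq:ode} stay in a fixed ball, so we may cut off $b$ outside a larger ball whenever compact support in $y$ is convenient.

\subsection{Cascades of prefix sums}

Partition $(0,1]$ into intervals $((k-1)/K,k/K]$. For each $\ell\le L$, group these intervals into consecutive \emph{windows}, and write $j\sim_\ell i$ if $t_j$ and $t_i$ lie in the same window. A \emph{cascade} of width $m$ has states
\[
S_i^\ell\eqdef h\sum_{j\le i,\ j\sim_\ell i}\varphi_\ell(t_j,h,z_j,S_j^1,\dots,S_j^{\ell-1})\in\R^m .
\]
On each interval of the partition, $\varphi_\ell$ must agree with a bounded continuous function, and $\varphi_1$ must not depend on $h$. The output is a continuous function of the states of those layers that have a single window. It suffices to specify these functions on the closure of the set of arguments that occur, since Tietze's theorem extends them.

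\begin{lemma}[Realization of cascades]\label{lem:cascade}
The output of a cascade can be approximated arbitrarily well by elements of $\sQ_{L,m+1}$, uniformly in $n$, $z$, and $i$.
\end{lemma}

\begin{proof}
\step{Removing the windows}
Number the windows of layer $\ell$ by $w_\ell(t)=0,1,\dots$. Sum $\Lambda^{w_\ell(t_j)}\varphi_\ell$ over all $j\le i$, and let later layers multiply this sum by $\Lambda^{-w_\ell(t_i)}$ before using it. Earlier windows then contribute at most $\norm{\varphi_\ell}_\infty/\Lambda$. By uniform continuity on compact sets and induction on $\ell$, the rescaled states converge uniformly to the original ones as $\Lambda\to\infty$. Fix a large $\Lambda$.

\step{Removing the jumps}
Make each $\varphi_\ell$ continuous by modifying it for $t\in(k/K,k/K+\eta)$, $1\le k<K$, with a bound independent of $\eta$. If $t_i$ lies in such an interval, then $h/K\le t_i-k/K<\eta$. The affected tokens thus have total weight at most $K(\eta+h)\le K(K+1)\eta$. The states again converge uniformly as $\eta\to0$.

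\step{Attention}
A head with zero scores computes a prefix mean, and multiplying it by $t_i$ gives the required sum. As in \citet{FHP}, one more head in the first block provides $h=2i^{-1}\sum_{j\le i}t_j-t_i$. Finally, approximate the continuous pointwise maps by ReLU networks on compact sets. Prefix means are nonexpansive, so the errors are uniform in $n$.
\end{proof}

\subsection{A multiscale Fer iteration}

Let $\cA$ be a finite-dimensional normed algebra with unit $I$, let $A:\R^d\to\cA$ be smooth, and put $g_i\eqdef e^{hA(z_i)}$. Products of consecutive $g_i$ and their inverses are uniformly bounded. For an integer $N$ and $1\le\ell\le L+1$, the \emph{$\ell$-cells} are the intervals of length $N^{\ell-1-L}$ that partition $(0,1]$, open on the left. Token $i$ belongs to the cells containing $t_i$.

\begin{proposition}[Products over the largest cells]\label{prop:fer}
For large $N$, there is a cascade of depth $L$ and width $O(N)$ with the following property. Its last layer has a single window and one group of coordinates, called a slot, for each $L$-cell $J$. At every position $i$, a smooth function $\zeta_J$ of this slot satisfies
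\[
\Bigl\lVert\zeta_J-\prod_{j\le i,\ t_j\in J}g_j\Bigr\rVert\le CN^{-1-\gamma_L},
\]
where the product is ordered from left to right. The error is zero if the product has at most one factor.
\end{proposition}

\begin{proof}
\step{Slots and defects}
The windows of layer $\ell$ are the $(\ell+1)$-cells. The layer has $N$ slots, and the $k$th slot receives increments only from tokens in the $k$th $\ell$-cell of the current window. Each slot is read by a smooth function $\zeta$ with $\zeta(0)=I$.

Let $\zeta_i$ be the reading, at position $i$, of the slot that receives token $i$. A superscript minus will mean that the increment of token $i$ has been removed. Thus $\zeta_i^-=I$ for the first token of an $\ell$-cell, and $\zeta_i^-=\zeta_{i-1}$ otherwise. Define
\[
d_i\eqdef\zeta_i^-g_i-\zeta_i,\qquad
\epsilon_\ell\eqdef\sup\sum_{t_i\in J}\norm{d_i},
\]
with the supremum over lengths, inputs, and $\ell$-cells $J$. If $a$ is the first token of the cell, then
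\begin{equation}\label{eq:telescope}
g_a\cdots g_i-\zeta_i=\sum_{j=a}^id_j\,g_{j+1}\cdots g_i .
\end{equation}
Every slot therefore approximates its product within $C\epsilon_\ell$.

\step{The first layer}
Put $\lambda\eqdef N^{-L}$ and $A_j\eqdef A(z_j)$. A slot stores $(\Delta,M_0,M_1)\eqdef h\sum_j(1,A_j,t_jA_j)$, and
\[
\zeta\eqdef e^\Theta,\qquad\Theta\eqdef M_0+\frac{[M_0,M_1]}{\Delta+\lambda^2}.
\]
Number the tokens of one cell from $1$. The first has zero defect. For $i\ge2$, we have $\Delta_i=ih\le2\lambda$ and $\norm{A_j-A_k}\le C\lambda^\alpha$. Compare
\[
R_i\eqdef\frac{[M_0,M_1]}{\Delta_i}=\frac{h^2}{i}\sum_{j<k\le i}(k-j)[A_j,A_k]
\quad\text{with}\quad
R_i^*\eqdef\frac{h^2}{2}\sum_{j<k\le i}[A_j,A_k].
\]
Write $[A_j,A_k]=c_k-c_j+e_{jk}$, where $c_k\eqdef[A_1,A_k]$ and $e_{jk}\eqdef[A_j-A_1,A_k-A_1]=O(\lambda^{2\alpha})$. The terms $c_k-c_j$ contribute $h^2\sum_k(k-\frac{i+1}2)c_k$ to both expressions. Hence
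\[
R_i-R_i^*=h^2\sum_{j<k\le i}\Bigl(\frac{k-j}i-\frac12\Bigr)e_{jk}.
\]
From $i-1$ to $i$, this changes by $O(h^2i\lambda^{2\alpha})=O(h\lambda^{1+2\alpha})$.

We also have $\norm{R_i}\le C\Delta_i^2\lambda^\alpha$ and $\norm{R_i-R_{i-1}}\le Ch\Delta_i\lambda^\alpha$. So the regularization error $\lambda^2R_i/(\Delta_i+\lambda^2)$ changes by $O(h\lambda^{2+\alpha})$ per token. Since $\lambda^{2+\alpha}\le\lambda^{1+2\alpha}$, we obtain
\[
\Theta_i=\Theta_{i-1}+hA_i+\tfrac12[\Theta_{i-1},hA_i]+O(h\lambda^{1+2\alpha}).
\]
For small $P$ and $Q$, the Baker--Campbell--Hausdorff formula gives
\[
\log(e^Pe^Q)=P+Q+\tfrac12[P,Q]+O\bigl((\norm P+\norm Q)\norm{[P,Q]}\bigr).
\]
With $P=\Theta_{i-1}$ and $Q=hA_i$, the remainder is $O(\lambda\cdot h\lambda^{1+\alpha})$. Thus $\norm{d_i}\le Ch\lambda^{1+2\alpha}$, and
\begin{equation}\label{eq:first}
\epsilon_1\le C\lambda^{2+2\alpha}.
\end{equation}

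\step{Squaring the defect}
Suppose layer $\ell$ is built and $N\epsilon_\ell$ is small. Let $Z_i$ be the ordered product of the readings of its $N$ slots, and put $D_i\eqdef Z_i^-g_i-Z_i$. Then $D_i=Pd_i$, where $P$ is the product of the completed slots. By \eqref{eq:telescope}, a slot containing $q$ tokens has reading of norm at most $e^{Cqh}+C\epsilon_\ell$, so $P$ is bounded. Consequently $\sum\norm{D_i}\le CN\epsilon_\ell$ on each $(\ell+1)$-cell. Telescoping again shows that $Z_i$ is close to the exact product, so $Z_i^{-1}$ is bounded.

A slot of layer $\ell+1$ stores
\[
U\eqdef\sum_jD_jZ_j^{-1},\qquad V\eqdef\sum_j(Z_j-Z_j^-),
\]
and is read as $(I+U)(I+V)$. In the current cell, $I+V_i=Z_i$. The new defect is therefore
\[
(I+U_i^-)Z_i^-g_i-(I+U_i^-+D_iZ_i^{-1})Z_i=U_i^-D_i,
\]
which gives
\begin{equation}\label{eq:square}
\epsilon_{\ell+1}\le C(N\epsilon_\ell)^2 .
\end{equation}

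These increments are allowed in a cascade. Indeed, $Z_i^-$ is obtained by reading $S_i^\ell-h\varphi_\ell$ instead of $S_i^\ell$. Both increments are thus smooth functions of the independent variables $(h,z_i,S_i^\ell,\varphi_\ell)$ near the closure of the values that occur, and both vanish identically at $h=0$. Their quotients by $h$ extend continuously to that compact closure.

\step{Solving the recursion}
Equations \eqref{eq:first} and \eqref{eq:square} give $N^2\epsilon_\ell\le C(N\lambda^{1+\alpha})^{2^\ell}$. This justifies the smallness assumed above, and yields $N\epsilon_L\le CN^{-\gamma_L}$. The first token of an $L$-cell has zero defect in every layer, which proves the last assertion.
\end{proof}

\subsection{From products to nonlinear equations}

\paragraph{Signatures.}
Let $\cA_k$ be the algebra of polynomials in finitely many noncommuting letters $X_\kappa$, modulo terms of degree above $k$. The \emph{signature} $\Sigma\in\cA_k$ of a control $w=(w_\kappa)$ is the terminal value of $\dot\Sigma=\Sigma\sum_\kappa w_\kappa X_\kappa$, started at $I$. Given smooth compactly supported vector fields $f_\kappa$, viewed as derivations, let $\Gamma(y,\cdot)$ be the linear map that sends $X_{\kappa_1}\cdots X_{\kappa_r}$ to $(f_{\kappa_1}\cdots f_{\kappa_r}\mathrm{id})(y)$. Iterating the integral equation shows that the solution of $\dot y=\sum_\kappa w_\kappa f_\kappa(y)$ started at $y$ ends at
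\begin{equation}\label{eq:CF}
\Gamma(y,\Sigma)+O(\norm w_{L^1}^{k+1}).
\end{equation}
The constant depends only on $k$, the dimensions, and the $C^k$ norms of the fields \citep[Section~10.1]{FV}.

\begin{proof}[Proof of Theorem~\ref{thm:rate}(a)]
\step{Lifting the control}
Fix an integer $k\ge\gamma_L/\alpha$. Use one letter for each multi-index $|\kappa|\le k$, and apply Proposition~\ref{prop:fer} to $A(u)\eqdef\sum_\kappa u^\kappa X_\kappa\in\cA_k$. Add the coordinates $(\Delta,m)\eqdef h\sum_j(1,z_j)$ to each slot of the last layer. When $\Delta>0$, put $\bar u\eqdef m/\Delta\in\Omega$.

Write the degree-$k$ Taylor polynomial of $b(y,\cdot)$ at $\bar u$ as $\sum_\kappa u^\kappa f_\kappa^{\bar u}(y)$. The fields $f_\kappa^{\bar u}$ have $C^k$ norms bounded uniformly in $\bar u$. Let $\Gamma_{\bar u}$ be the associated map, and let $\mathrm{Fl}_{\bar u}^\Delta$ be the time-$\Delta$ flow of $b(\cdot,\bar u)$. Decode the slot by
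\[
\Psi_J(y)\eqdef\mathrm{Fl}_{\bar u}^\Delta(y)+\Gamma_{\bar u}\bigl(y,\zeta_J-e^{\Delta A(\bar u)}\bigr).
\]
For fixed $N$, the increments of the cascade are bounded, so $\zeta_J-I=O(\Delta)$. Hence $\Psi_J$ extends continuously, as the identity, to the limiting slots with $\Delta=0$.

\step{Local error}
If the slot contains at most one token, $\Psi_J$ is the exact flow across its tokens. Otherwise $\Delta\le2/N$ and $\norm{z_j-\bar u}\le N^{-\alpha}$. Replacing $b$ by its Taylor polynomial then changes the flow by $O(N^{-1-\alpha k})$. Apply \eqref{eq:CF} to the actual control, whose lifted signature is $\prod_jg_j$, and to the constant control $\bar u$. Subtracting the two expansions shows that $\Psi_J$ differs from the exact flow by at most
\[
C\Bigl\lVert\zeta_J-\prod_jg_j\Bigr\rVert+CN^{-1-\alpha k}\le CN^{-1-\gamma_L}.
\]

\step{Global error}
The output applies the $N$ maps $\Psi_J$ to $y_0$ in chronological order. The exact flows are $e^{C\Delta}$-Lipschitz and their durations sum to at most one. The total error is therefore $O(N^{-\gamma_L})$. Take $N\asymp H$ and apply Lemma~\ref{lem:cascade}.
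\end{proof}

\subsection{Solvable matrix equations}
\label{app:solvable}

We adapt the classical cascade to all resolutions at once.

\begin{proof}[Proof of Theorem~\ref{thm:derived}, (i)$\Rightarrow$(ii)$\Rightarrow$(iii)]
Let $G_0$ be the simply connected group with Lie algebra $\g$, and let $G_\ell$ be the analytic subgroup with algebra $\g^{(\ell)}$. Analytic subgroups of a simply connected solvable group are closed and simply connected \citep[Section~3.18]{Var}. Hence there are surjective homomorphisms $\pi_\ell:G_{\ell-1}\to\R^{m_\ell}$ with kernel $G_\ell$ and $m_\ell\le\dim\g$. Exponentiating a linear right inverse of $d\pi_\ell$ gives a smooth section $\sigma_\ell$ with $\sigma_\ell(0)=I$.

Starting from $g_i^0\eqdef\exp(h\sum_kz_{i,k}A_k)\in G_0$, define
\[
S_i^\ell\eqdef\sum_{j\le i}\pi_\ell(g_j^{\ell-1}),\qquad
g_i^\ell\eqdef\sigma_\ell\bigl(S_i^\ell-\pi_\ell(g_i^{\ell-1})\bigr)\,g_i^{\ell-1}\,\sigma_\ell(S_i^\ell)^{-1}\in G_\ell .
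\]
Telescoping gives $g_1^{\ell-1}\cdots g_i^{\ell-1}=g_1^\ell\cdots g_i^\ell\,\sigma_\ell(S_i^\ell)$. Since $G_L$ is trivial, $F_n(z)_i$ is the matrix representing $\sigma_L(S_i^L)\cdots\sigma_1(S_i^1)$.

Each $g_i^{\ell-1}$ is a smooth function of $(h,z_i,S_i^1,\dots,S_i^{\ell-1})$ that equals $I$ at $h=0$. Thus $\varphi_\ell\eqdef\pi_\ell(g^{\ell-1})/h$ is smooth, and $\varphi_1$ does not depend on $h$. This is a cascade with one window per layer, so Lemma~\ref{lem:cascade} gives (ii). Statement (iii) follows from $\sQ_{L,H}\subset\sT_{L,H}$.
\end{proof}

\section{Lower bounds}
\label{app:lower}

The argument has a topological part and an algebraic part. The first finds two inputs in a tree-shaped family on which a given transformer agrees. The second designs the family so that the equation separates every such pair.

\subsection{Removing signs on a product of spheres}

The following form of the Borsuk--Ulam theorem is in the style of \citet{FH} and \citet{Ramos}. We include its short proof.

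\begin{lemma}[Triangular Borsuk--Ulam lemma]\label{lem:BU}
Let $v$ range over a finite totally ordered set, and let sign vectors $\epsilon=(\epsilon_v)$ act factorwise on $\mathbb S\eqdef\prod_vS^{N_v}$. For each $v$, let $\Phi_v:\mathbb S\to\R^{m_v}$ be continuous and let $R_v\subset\{u:u>v\}$. Suppose $N_v\ge2^{|R_v|}m_v$. Then there is $a\in\mathbb S$ such that, for every $v$, the average of $\Phi_v(\epsilon a)$ over the signs outside $R_v\cup\{v\}$ does not depend on $\epsilon_v$.
\end{lemma}

\begin{proof}
We need a common zero of the Fourier coefficients
\[
a\longmapsto\mathbb E_\epsilon\Bigl[\epsilon_v\prod_{u\in B}\epsilon_u\ \Phi_v(\epsilon a)\Bigr],\qquad B\subset R_v.
\]
The quotient $\prod_v\mathbb{RP}^{N_v}$ has mod-$2$ cohomology ring $\mathbb F_2[(x_v)_v]/(x_v^{N_v+1})_v$. Each coordinate of the displayed map is a section of the line bundle with first Stiefel--Whitney class $x_v+\sum_{u\in B}x_u$. The direct sum of these bundles has top class
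\[
\prod_v\prod_{B\subset R_v}\Bigl(x_v+\sum_{u\in B}x_u\Bigr)^{m_v}.
\]
In the lexicographic order that favors earlier variables, its leading monomial is $\prod_vx_v^{2^{|R_v|}m_v}$. This monomial has coefficient one and survives in the quotient ring. The top class is thus nonzero, so every section has a zero.
\end{proof}

\subsection{Each attention block resolves one level of a tree}

\paragraph{Tree families.}
Take a finite ordered tree whose leaves all have depth $L$. Leaves have height $0$ and the root has height $L$. The leaves occupy consecutive segments of tokens, or of time, and are followed by a nonempty \emph{tail} on which the input is zero. The segment of a node is the union of the segments of its leaves.

Each internal node $v$ carries a vector $a_v\in S^{N_v}$. Each child $c$ of $v$ has a type, A or B, and an odd continuous function $p_c:S^{N_v}\to\R$. Starting from a root amplitude $\tau\in\{-1,1\}$, define amplitudes by
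\[
\tau_c\eqdef p_c(a_v)\quad\text{(type A)},\qquad
\tau_c\eqdef\tau_v\,p_c(a_v)\quad\text{(type B)}.
\]
The input on each leaf is a prescribed continuous function of its amplitude.

Order the internal nodes by declaring $u<v$ if $u$ is a descendant of $v$ or lies to its left. Let $r_v$ be the number of internal nodes $u>v$. In discrete time, let $n_v$ be the number of tokens after the segment of $v$.

\begin{proposition}[Indistinguishable root amplitudes]\label{prop:tree}
Assume one of the following:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item time is discrete, $T\in\sT_{L,H}$, and $N_v\ge2^{r_v+2}LHn_v$ for all $v$;
\item time is discrete or continuous, $T\in\sQ_{L,H}$, and $N_v\ge2^{L+1}LH$ for all $v$.
\end{enumerate}
Then, for some choice of $(a_v)$, the terminal output of $T$ is the same for $\tau=1$ and $\tau=-1$.
\end{proposition}

\begin{proof}
Pad $T$ to exactly $L$ blocks. Let $u^0$ be the states entering the first block, and let $u^\ell$ be the states after block $\ell$ and the pointwise maps that follow it. For a position $i$ after the segment of $v$, let $C_\ell(v,i)\in\R^{2H}$ list the contributions of that segment to all numerators and denominators of \eqref{eq:att}, in block $\ell$ at position $i$. Contributions add over disjoint segments.

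\step{Choosing the vectors}
Let $\Phi_v(a)$ list $C_\ell(v,i)$ for all $\ell$, all $i$ after $v$, and both values of $\tau$. In case (a), it has $4LHn_v$ coordinates, and we take $R_v=\{u:u>v\}$. In case (b), $C_\ell(v,i)$ does not depend on $i$, so $4LH$ coordinates suffice. We then take for $R_v$ the at most $L-1$ ancestors of $v$. In this case, causality also makes $\Phi_v$ independent of the nodes to the right of $v$.

Fix the point $a$ given by Lemma~\ref{lem:BU}. A \emph{configuration} is a choice of $(\tau,\epsilon)$, and its input is the one built from $\tau$ and $\epsilon a$.

\step{Internal signs are invisible afterwards}
We claim that, in every configuration,
\begin{equation}\label{eq:invisible}
\text{flipping $\epsilon_v$ changes no $C_\ell(v,i)$ and no state after the segment of $v$.}
\end{equation}
Note that this flip changes the input only on the segment of $v$. Assume the claim for all $u<v$.

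If $u$ lies to the left of $v$, flipping $\epsilon_u$ preserves all states that enter $\Phi_v$. If $u$ is a descendant of $v$, the flip preserves the states before $u$ by causality. It preserves the states after $u$, and the contributions of $u$, by induction. In both cases $\Phi_v$ is unchanged.

Thus $\Phi_v(\epsilon a)$ equals the average in Lemma~\ref{lem:BU}, and it does not depend on $\epsilon_v$. The statement about later states follows by induction on the block: their queries, and the contributions from before, within, and after $v$, are all unchanged. This proves \eqref{eq:invisible}.

\step{Locality below a given height}
Give each node a sign $\sigma_v$. At the root it is $\tau$. A child of $v$ has sign $\epsilon_v$ if it is of type A, and $\sigma_v\epsilon_v$ if it is of type B. Since the $p_c$ are odd, $\tau_v$ is $\sigma_v$ times a number that does not depend on the configuration. The \emph{local configuration} of $v$ consists of $\sigma_v$ and the signs $\epsilon_u$ in the subtree of $v$. It determines the local configurations of the children of $v$.

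We prove the following statement by induction on $\ell$.
\begin{quote}
On the segment of a node of height $\ell$, the states $u^\ell$ depend only on the local configuration of that node. On the tail, they do not depend on the configuration.
\end{quote}
This is clear for $\ell=0$. Assume it for $\ell-1$. Let $v$ have height $\ell$, and let $i$ come after $v$. Either $i$ is in the tail, or it lies in a node $w$ of height $\ell-1$ whose parent $v'$ is to the right of $v$. Let $\xi$ collect the signs $\epsilon_u$ of the proper descendants of $v$ and, if $w$ exists, the local configuration of $w$. Splitting the children of $v$ by type, the induction hypothesis gives
\[
C_\ell(v,i)=\mathsf A(\epsilon_v,\xi)+\mathsf B(\sigma_v\epsilon_v,\xi).
\]
For fixed $\xi$, all four values of $(\sigma_v,\epsilon_v)$ occur. Indeed, we can set $\sigma_v$ through the sign of the parent of $v$, or through $\tau$ at the root, and then restore $\sigma_w$ through $\epsilon_{v'}$. Applying \eqref{eq:invisible} with $\sigma_v=1$ and with $\sigma_v=-1$, and omitting $\xi$, gives
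\[
\mathsf A(1)+\mathsf B(1)=\mathsf A(-1)+\mathsf B(-1),\qquad
\mathsf A(1)+\mathsf B(-1)=\mathsf A(-1)+\mathsf B(1).
\]
Hence $\mathsf A(1)=\mathsf A(-1)$ and $\mathsf B(1)=\mathsf B(-1)$. We saw above that the signs of descendants do not affect $C_\ell(v,i)$ either. This contribution therefore depends only on the local configuration of $w$, and it is constant when $i$ is in the tail.

Now take a position in any node $v'$ of height $\ell$. Its previous state and the contributions from within $v'$ are determined by the local configuration of $v'$. We have just shown the same for the contributions from all earlier nodes of height $\ell$. Its new state is thus determined as well. The same reasoning applies to the tail, which completes the induction. At $\ell=L$, the terminal output does not depend on the configuration.
\end{proof}

\subsection{A tree of commutators}

Fix an $L$-fold bracket $W$ of degree $D$ with $W(y_0)\ne0$. Regard it also as a Lie monomial in letters $X_1,\dots,X_d$, and work in $\cA_k$ for a fixed integer $k\ge D(1+\alpha)/\alpha$.

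\paragraph{An exact commutator word.}
A connected Lie group is generated by the one-parameter subgroups of any set that generates its Lie algebra. Apply this to the free nilpotent group of step $k$ on two letters. There are real numbers $c_r,c_r'$ such that, modulo terms of degree above $k$,
\begin{equation}\label{eq:word}
\prod_{r=1}^qe^{c_rX}e^{c_r'Y}=e^{[X,Y]}.
\end{equation}
We may substitute multiples of arbitrary Lie monomials for $X$ and $Y$. By induction on a Lie monomial $P$, it follows that
\begin{equation}\label{eq:leaf}
e^{\tau P}=\prod_je^{\beta_j(\tau)X_{k_j}}\qquad(\tau\in\R),
\end{equation}
for a fixed finite list of letters and affine functions $\beta_j$.

\paragraph{The tree.}
Label the root by $W$ and fix $s\ge1$. Suppose that each internal node $v$ is given an odd continuous map $e=(e_j)_j$ on $S^{N_v}$ with
\begin{equation}\label{eq:spread}
|e_j|\le1,\qquad\sum_je_j^2=s.
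\end{equation}
If $v$ has label $W_v=[P,Q]$, list its children as follows. For each $j$, and then for $r=1,\dots,q$, create a child of type A with label $P$ and function $c_re_j$, followed by a child of type B with label $Q$ and function $c_r'e_j$. To a leaf with label $P$ and amplitude $\tau_c$, assign the word \eqref{eq:leaf} for $e^{\tau_cP}$, with one token per factor. The tail is one zero token.

The product of the words below a node $v$ of height $\ell$ is
\begin{equation}\label{eq:product}
\exp\bigl(\tau_v\,s^{2^\ell-1}W_v\bigr).
\end{equation}
Indeed, by induction and \eqref{eq:word}, the children with index $j$ multiply to $\exp(\tau_ve_j^2s^{2^\ell-2}W_v)$. These factors commute, and \eqref{eq:spread} gives the claim.

All amplitudes, and hence all coefficients $\beta_j$, are bounded by a constant $B\ge1$ that depends only on $W$, $L$, and $k$.

\paragraph{Admissible inputs and their solutions.}
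Let $n$ be the total number of tokens, and take $0<\theta\le n^{-\alpha}/(4B)$. For a factor $e^{\beta_jX_{k_j}}$, let the token $z_j$ be $\theta\beta_j$ times the $k_j$th coordinate vector. Then $\norm{z_j}\le n^{-\alpha}/4$, so $z\in X_n$.

In continuous time, replace token $j$ by a symmetric tent of height $2z_j$ on $[(j-1)/n,j/n]$. The resulting path satisfies
\[
\norm{x(t)-x(t')}\le\min\{n^{1-\alpha}|t-t'|,\ n^{-\alpha}\}\le|t-t'|^\alpha,
\]
so $x\in X_\infty$.

By \eqref{eq:product}, both controls have signature $e^{\tau\mu W}$, where
\[
\mu\eqdef s^{2^L-1}(\theta/n)^D.
\]
Their $L^1$ norm is at most $B\theta$. For $\mu\le1$, the expansion \eqref{eq:CF} gives
\begin{equation}\label{eq:gap}
y(1)=y_0+\tau\mu W(y_0)+O(\mu^2+\theta^{k+1}),
\end{equation}
uniformly in the size of the tree and in the vectors $a_v$.

\begin{proof}[Proof of Theorem~\ref{thm:rate}(b)]
Take $N_v=s=N\eqdef2^{L+1}LH$ at every node. To construct $e$, choose $w_1,\dots,w_{2N}\in\R^{N+1}$ such that any $N+1$ of them are independent. For $a\in S^N$, at least $N$ of the numbers $\langle w_j,a\rangle$ are nonzero. By compactness, the $N$th largest absolute value has a positive lower bound. Divide the numbers by this bound and clip them to $[-1,1]$. The resulting vector has squared norm at least $N$. Rescaling it to squared norm $N$ gives an odd continuous map satisfying \eqref{eq:spread}.

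Each internal node has $4qN$ children, so $n\asymp H^L$. With $\theta=n^{-\alpha}/(4B)$, we get
\[
\mu\asymp H^{\,2^L-1-DL(1+\alpha)}\longrightarrow0,\qquad
\theta^{k+1}\asymp H^{-L\alpha(k+1)}=o(\mu).
\]
For any $T\in\sQ_{L,H}$, Proposition~\ref{prop:tree}(b) provides two paths with opposite root amplitudes and the same terminal output. By \eqref{eq:gap}, their solutions are at distance at least $\mu\norm{W(y_0)}$ when $H$ is large. One of the two errors is at least half of this distance. The remaining values of $H$ follow by monotonicity, after decreasing $c$. The last assertion of the theorem follows from part (a) and \eqref{eq:transfer}.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:derived}]
Fix $H$. Take $s=1$, and let $e$ be the inclusion $S^{N_v}\subset\R^{N_v+1}$. Build the tree from the root, completing the subtrees of each node from right to left. When we reach $v$, its ancestors and everything to its right are already fixed. So are $r_v$ and $n_v$, and we can set $N_v\eqdef2^{r_v+2}LHn_v$. The process terminates because the depth is $L$ and each node has finitely many children.

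The tree and its length $n$ do not depend on the transformer. Since $k\ge D$, we can fix $\theta$ so small that the remainder in \eqref{eq:gap} is at most $\mu\norm{W(y_0)}/2$. Proposition~\ref{prop:tree}(a) then gives
\[
\Ed(\sT_{L,H})\ge\tfrac12\mu\norm{W(y_0)}>0.
\]
For a matrix equation, $\g^{(L)}\ne0$ provides an $L$-fold bracket that is nonzero at $I$. This proves (iii)$\Rightarrow$(i).
\end{proof}

\section{Two attention blocks on continuous paths}
\label{app:paths}

The first block approximates the target in $L^1$ of time. The second converts this into uniform approximation.

\begin{proof}[Proof of Theorem~\ref{thm:paths}]
The set $X_\infty$ is compact and is preserved by stopping a path at any time. By continuity and causality, $F$ is bounded by some $R$, and there is a modulus $\rho$ such that
\begin{equation}\label{eq:modulus}
\norm{F(x)(t)-F(x')(t')}\le\rho\Bigl(|t-t'|+\sup_{s\le\min\{t,t'\}}\norm{x(s)-x'(s)}\Bigr).
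\end{equation}

\step{A moving quantizer}
Fix $\delta=1/K$ with $K\ge2$. Enumerate all triples $(s_\nu,c_\nu,r_\nu)$ consisting of a time in $\{0,\delta,\dots,1-\delta\}$, a coordinate in $\{1,\dots,d\}$, and a level in $\delta\mathbb Z\cap[-2,2]$. For $t>0$, define
\[
\mathsf c(x,t)\eqdef\sum_{\nu:\,s_\nu<t}2^\nu\,\mathbf 1\{x_{c_\nu}(s_\nu)>r_\nu+\delta t\}.
\]
The tests with level $-2$ always succeed, so this integer determines which sample times precede $t$. It also determines each sampled coordinate within $2\delta$. By H\"older continuity and \eqref{eq:modulus}, two pairs with the same code have targets at distance $o(1)$ as $\delta\to0$. Choose a continuous $\psi:\R\to\R^{d'}$, bounded by $R$, that sends each attained code to one of the corresponding targets.

\step{Computing the code with one head}
For small $\kappa$, choose disjoint intervals $J_\nu\subset(s_\nu,s_\nu+\kappa)$. Choose continuous functions $\varrho_\nu,\chi_\nu\ge0$ supported in $J_\nu$, with $\int\varrho_\nu=1$ and $\chi_\nu=1$ on the support of $\varrho_\nu$. Use the scalar query, key, and value
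\[
e^{\Lambda\delta t},\qquad
-\sum_\nu\chi_\nu(s)\,e^{\Lambda(r_\nu-x_{c_\nu}(s))},\qquad
\sum_\nu2^\nu\varrho_\nu(s).
\]
The scores are nonpositive and vanish outside the $J_\nu$. The denominator therefore lies in $[t-K\kappa,t]$. On the support of $\varrho_\nu$, the unnormalized weight is $\exp(-e^{\Lambda(r_\nu+\delta t-x_{c_\nu}(s))})$.

Call $t$ \emph{bad} for $x$ if, for some $\nu$, either $|t-s_\nu|<\eta$ or $|x_{c_\nu}(s_\nu)-r_\nu-\delta t|<\eta$. The bad times have measure $O_\delta(\eta)$, uniformly in $x$. At all other times, $t$ times the head output converges to $\mathsf c(x,t)$, uniformly in $(x,t)$, as $\kappa\to0$ and $\Lambda\to\infty$. Apply $\psi$ to this quantity and call the result $G(x)(t)$. It is bounded by $R$. Choosing $\delta$, then $\eta$, and then $\kappa$ and $\Lambda$, we make $\sup_x\norm{G(x)-F(x)}_{L^1}$ arbitrarily small.

\step{Averaging}
Fix $\varepsilon>0$. By \eqref{eq:modulus}, there is $t_0\in(0,1/2)$ such that, for $t\le2t_0$, the value $F(x)(t)$ is within $\varepsilon$ of $F(\bar x)(0)$, where $\bar x$ is the constant path equal to $x(t)$. This second quantity is a continuous function of the current token.

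For $t\ge t_0$, use $d'$ heads with query $1$ and key $\lambda s$. Their weights have density $\lambda e^{-\lambda(t-s)}/(1-e^{-\lambda t})$ on $[0,t]$. For large $\lambda$, the weighted average of $F(x)$ is within $\varepsilon$ of $F(x)(t)$, uniformly in $x$ and $t\ge t_0$. With $\lambda$ fixed, the density is bounded. We can therefore choose $G$ so that the weighted averages of $G(x)$ and $F(x)$ differ by at most $\varepsilon$. Give these heads the values $G(x)(s)$, and let the readout interpolate between the two estimates on $[t_0,2t_0]$. The error is at most $2\varepsilon$ at every time.

All pointwise maps used here are continuous, and temporal attention is uniformly continuous on bounded sets in the uniform norm. Replacing these maps by sufficiently accurate ReLU networks completes the proof.
\end{proof}

\end{document}
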